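\documentclass{article}
\usepackage{times,fullpage,natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\refine}{\mathrm{refine}}
\newcommand{\slope}{\mathrm{slope}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}

\title{Deterministic Convex Optimization with Fuzzy Evaluations\\ Has Cubic Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

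\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many $b$-bit function values a deterministic algorithm needs to minimize a Lipschitz convex function on the $d$-dimensional ball to accuracy $\eps$. For all $b\gtrsim\log^2(d/\eps)$, the answer is $(d+d^2/b)\min\{d,\eps^{-2}\}$. With polylogarithmically many bits, high accuracy therefore costs $d^3$ queries, although $d^2$ suffice with either exact values or randomization. We deduce the minimax cumulative regret in the $d$-dimensional version of the setting of \citet{regret} when evaluations are highly accurate.
\end{abstract}

\section{Setting}

This section describes the problem, states what is proved, and compares it with earlier work.

Let $\B$ be the closed Euclidean unit ball of $\R^d$. The objective $f\colon\B\to\R$ is unknown, convex and $1$-Lipschitz, with minimum $f^\star$. It is accessed through the fuzzy evaluations of \citet{budget,regret}, with unit budgets.

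\begin{algorithm}[h]
\floatname{algorithm}{Optimization Protocol}
\caption{}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State The optimizer chooses $X_t\in\B$ as a deterministic function of the past answers
\State The environment answers with an interval $J_t$ containing $f(X_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The environment is adversarial and adaptive. In the budget model, its answers obey the following rule.

\begin{assumption}\label{ass}
For some $c>0$ and $\alpha>0$, we have $|J_t|\le c/\mathfrak B_t^\alpha$ at all times, where $\mathfrak B_t$ counts the indices $s\le t$ with $X_s=X_t$.
\end{assumption}

Call an environment \emph{$\delta$-accurate} if $|J_t|\le\delta$ for all $t$. An environment satisfying Assumption~\ref{ass} is $c$-accurate, and a $cT^{-\alpha}$-accurate one satisfies Assumption~\ref{ass} up to time $T$. Our bounds depend on $\delta$ only through its logarithm, so we work with $\delta$-accurate environments until Section~\ref{s:regret}. We write
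\[
b\coloneqq\log_2(1/\delta)\qquad\text{and}\qquad Q\coloneqq d+d^2/b\;.
\]

We use two measures of performance. The first is the cumulative regret $R_T\coloneqq\sum_{t=1}^T(f(X_t)-f^\star)$. The second is the least number $N(d,\eps,\delta)$ of queries after which some optimizer can output a point $x$ with $f(x)\le f^\star+\eps$, for every $f$ and every $\delta$-accurate environment. Theorems~\ref{t:upper} and~\ref{t:lower} show that
\begin{equation}\label{e:main}
N(d,\eps,\delta)=\widetilde\Theta\Bigl(\Bigl(d+\frac{d^2}{b}\Bigr)\min\{d,\eps^{-2}\}\Bigr)
\end{equation}
for large $d$, $\eps\le1/15$ and $b\ge5\log_2^2(20d/\eps)$. The tilde hides powers of $\log(d/\eps)$ and nothing that depends on $b$. The lower bound is the main contribution, and it holds for every $\delta\le\eps$.

\paragraph{Earlier work.}
For $d=1$, Dyadic Search has near-optimal optimization error \citep{budget}, and its regret is $O(T^{1-\alpha}\log T)$ plus a constant times the range of $f$ \citep{regret}.

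In dimension $d$, the complexity is understood if one allows either exact values or randomization. With exact values, \citet{protasov} gave a deterministic method using $\widetilde O(d^2)$ queries, and \citet{kerger} proved a nearly matching lower bound. \citet{zhang} proved the lower bound $\widetilde\Omega(d\min\{d,\eps^{-2}\})$, also for randomized methods. On a fixed objective, randomized methods attain this rate even when the values have polynomially small errors \citep{lsv,dvinskikh}.

Deterministic methods that tolerate errors and use polynomially many queries go back to \citet{ny} and \citet{gls}. To our knowledge, the best lower bound in that regime was the one inherited from exact values. The superpolynomial bounds of \citet{risteski} concern much larger errors, of order at least $\eps/d$.

By \eqref{e:main}, being both deterministic and limited to polylogarithmic precision costs a factor of nearly $d$ at every accuracy. Protasov's rate requires nearly $d$ bits per value. Also, the reduction of \citet{lsv} from optimization to weak membership cannot be derandomized at the same query cost (Corollary~\ref{c:mem}).

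\section{Nested Mesh Search}

This section presents the algorithm that attains \eqref{e:main}. Its outer loop combines the classical subgradient and center-of-gravity methods. Its inner loop computes an approximate subgradient. Finite differences are unreliable at a kink of $f$, so the inner loop searches for a small ball on which all subgradients nearly agree.

Let $\hat f(x)$ be the lower endpoint of the interval received at $x$, so that $f(x)-\delta\le\hat f(x)\le f(x)$. Let $e_1,\dots,e_d$ be the standard basis and $O(z,r)$ the open ball with center $z$ and radius $r$. The algorithm takes parameters $\eta\in(0,1/8]$ and $n\in[d]\coloneqq\{1,\dots,d\}$. Set
\[
\cL\coloneqq\log_2(2d/\eta),\qquad \B'\coloneqq(1-\eta)\B,\qquad P\coloneqq\min\{d,\lfloor b/(5\cL^2)\rfloor\}\;.
\]
We assume $b\ge5\cL^2$, and we split $[d]$ into $P$ blocks of size at most $2d/P$. There are two auxiliary functions.

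The function $\refine_{I,\nu}(z,r,p,s)$ depends on a block $I$ and a factor $\nu\ge1$. It sets
\[
s'\coloneqq\frac s\nu,\qquad h\coloneqq\frac r{18|I|\nu^2},\qquad\gamma\coloneqq\frac{s'}{8h},\qquad
\hat\Phi(u)\coloneqq\hat f(z+u)-\ip pu-\gamma\|u\|^2\;.
\]
Starting at $u=0$, it moves to a neighbor $u\pm he_i$, $i\in I$, as long as one of them increases $\hat\Phi$ by at least $2\gamma h^2$. It then returns $(z+u,\ s'h/4,\ p+2\gamma u,\ s')$. In words, it climbs until a paraboloid nearly touches $f$ from above on the mesh. A convex function cannot have a sharp kink at such a point.

The function $\slope(x)$, for $x\in\B'$, starts from $(z,r,p)=(x,\eta,0)$ and treats the blocks in turn. For each block $I$, it sets $s=1$ and repeats $(z,r,p,s)\leftarrow\refine_{I,2}(z,r,p,s)$ until $s\le\eta/\sqrt d$. It returns the final vector $p$.

\begin{algorithm}[h]
\caption{Nested Mesh Search}\label{a:main}
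\begin{algorithmic}[1]
\State Let $x_1\coloneqq0$
\For{$i=1,\dots,n$}
\State Let $x_{i+1}$ be the projection on $\B'$ of $x_i-\slope(x_i)/(2\sqrt n)$
\EndFor
\State Let $\bar x\coloneqq(x_1+\dots+x_n)/n$. If $n<d$, \Return $\bar x$
\State Query $\bar x$, and let $A\coloneqq\B'$ and $\Delta\coloneqq2/\sqrt d+5\eta$
\For{$\lceil3d\ln(1/\eta)\rceil$ iterations}
\State Query the centroid $v$ of $A$, and let $x\coloneqq v$
\If{$\hat f(v)>\hat f(\bar x)+\Delta$}
\State Bisect $[\bar x,v]$ to find $x^-,x$ with $\|x-x^-\|\le\eta$ and $\hat f(x^-)\le\hat f(\bar x)+\Delta<\hat f(x)$
\EndIf
\State Record $x$ and let $p\coloneqq\slope(x)$. If $p=0$, \Return $x$
\State Let $A\coloneqq\{y\in A:\ip p{y-v}\le0\}$
\EndFor
\State \Return the recorded point with the smallest value of $\hat f$
\end{algorithmic}
\end{algorithm}

The bisection matters only for the regret: it keeps the expensive calls to $\slope$ near good points.

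\section{Upper Bound}

\begin{theorem}\label{t:upper}
There is a universal constant $C$ such that, if $\eps\in(0,1]$, $\cL=\log_2(20d/\eps)$ and $b\ge5\cL^2$, then
\[
N(d,\eps,\delta)\le C\cL^4\,Q\min\{d,\eps^{-2}\}\;.
\]
\end{theorem}

\begin{proof}
We first analyze Algorithm~\ref{a:main} for general $\eta$ and $n$. Say that $(z,r,p,s)$ is \emph{valid on $I$} if $O(z,r)\subset\B$ and $|g_i-p_i|\le s$ for all $i\in I$ and all subgradients $g$ of $f$ at points of $O(z,r)$.

\begin{claim}\label{c:refine}
Suppose that $(z,r,p,s)$ is valid on $I$, that $s\le1$, and that $\delta\le s'h/8$. Then $\refine_{I,\nu}$ makes at most $35|I|^2\nu^2$ queries, all in $O(z,r)$. Its output $(z',r',p',s')$ is valid on $I$, and $O(z',r')\subset O(z,r)$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{c:refine}]
Let $\Phi(u)\coloneqq f(z+u)-f(z)-\ip pu-\gamma\|u\|^2$. For $u$ supported on $I$ with $\|u\|<r$, validity gives
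\[
\Phi(u)\le s\|u\|_1-\gamma\|u\|^2\le|I|s^2/(4\gamma)\;.
\]
Since $\delta\le\gamma h^2$, each move increases $\Phi$ by at least $\gamma h^2$. By induction on the moves, there are at most $|I|s^2/(4\gamma^2h^2)=16|I|\nu^2$ of them, and all queries are within $(16|I|\nu^2+1)h<r$ of $z$. Each visited point has $2|I|$ neighbors, which gives the query count. The inclusion of the balls follows from $r'\le h$.

At termination, $\Phi(u\pm he_i)\le\Phi(u)+3\gamma h^2$ for all $i\in I$. Equivalently,
\[
f(z'\pm he_i)-f(z')\le\pm hp'_i+s'h/2\;.
\]
If $g$ is a subgradient at $x\in O(z',r')$, then
\[
f(z'\pm he_i)-f(z')\ge f(x)-f(z')+\ip g{z'-x}\pm hg_i\ge\pm hg_i-2r'\;.
\]
As $2r'=s'h/2$, we obtain $|g_i-p'_i|\le s'$.
\end{proof}

\begin{claim}\label{c:slope}
A call to $\slope(x)$ makes at most $q\coloneqq5600\cL^3Q$ queries, all within distance $\eta$ of $x$. Its output $p$ satisfies $\|p\|\le2$ and
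\begin{equation}\label{e:sub}
f(y)\ge f(x)+\ip p{y-x}-4\eta\qquad\text{for all }y\in\B\;.
\end{equation}
\end{claim}
\begin{proof}[Proof of Claim~\ref{c:slope}]
Each block is refined at most $\cL$ times. Each refinement multiplies the radius by $s'/(288|I|)\ge\eta/(576d^{3/2})\ge2^{-4\cL}$. Hence every radius is at least $\eta2^{-4P\cL^2}\ge2\delta$, which is the precision required by Claim~\ref{c:refine}.

When a block is started, $p$ vanishes on it, so validity with $s=1$ holds by the Lipschitz property. Validity on finished blocks is preserved, since the balls are nested and the corresponding coordinates of $p$ do not change. Thus $\|p-g\|\le\eta$ for a subgradient $g$ at a point within $\eta$ of $x$. This gives $\|p\|\le2$ and \eqref{e:sub}. The number of queries is at most $P\cL\cdot140(2d/P)^2\le q$.
\end{proof}

Let $y^\star$ minimize $f$ on $\B'$, so that $f(y^\star)\le f^\star+\eta$. Expanding $\|x_{i+1}-y^\star\|^2$ and summing gives $\sum_i\ip{\slope(x_i)}{x_i-y^\star}\le2\sqrt n$. By \eqref{e:sub} and convexity,
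\begin{equation}\label{e:first}
f(\bar x)-f^\star\le\frac1n\sum_{i=1}^n\bigl(f(x_i)-f^\star\bigr)\le\frac2{\sqrt n}+5\eta\;.
\end{equation}

Suppose now that $n=d$. Since $\delta\le\eta$, every recorded point satisfies
\begin{equation}\label{e:second}
f(x)-f^\star\le2\Delta+2\eta\;.
\end{equation}
If $x$ was found by bisection, then $f(x)>f(\bar x)+4\eta$, so \eqref{e:sub} gives $\ip p{x-\bar x}>0$. Therefore $\ip p{v-x}\ge0$ in every iteration, and each deleted point $y$ satisfies $f(y)\ge f(x)-4\eta$. If $p=0$, the returned point is $4\eta$-optimal.

Otherwise, each cut keeps at most a fraction $1-1/e$ of the volume of $A$ \citep{grunbaum}. So some point of $y^\star+\eta(\B'-y^\star)$ is eventually deleted. Such a point is $3\eta$-optimal, so the point recorded in that iteration is $7\eta$-optimal and the output is $8\eta$-optimal. The number of queries is $O(d\cL q)$.

The theorem follows by taking $\eta=\eps/10$ and $n=\min\{d,\lceil16/\eps^2\rceil\}$.
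\end{proof}

Polynomial precision is almost enough. Use a single block and $S$ refinements with $\nu=(\sqrt d/\eta)^{1/S}$. Claim~\ref{c:refine} then yields \eqref{e:sub} with at most $35Sd^2(\sqrt d/\eta)^{2/S}$ queries, provided that $\delta\le(\eta/d)^{C'S}$ for a universal constant $C'$.

\section{Lower Bound}

\begin{theorem}\label{t:lower}
There are universal constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$, $0<\delta\le\eps\le1/15$, and
\[
T\le\frac{c_0}{\ln^3d}\,Q\min\{d,\eps^{-2}\}\;.
\]
The environment can answer any adaptive queries $X_1,\dots,X_T$ with intervals of length $\delta$, in such a way that some convex $1$-Lipschitz $f$ satisfies $f(X_t)\in J_t$ and $f(X_t)>f^\star+\eps$ for all $t\le T$.
\end{theorem}

Treating the output as one more query gives the lower bound in \eqref{e:main}. Against a deterministic optimizer, $f$ can be fixed in advance by simulating the interaction.

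Here is the idea, ignoring logarithms. For each query, the environment maintains a set of possible slopes whose relative volume is at least $e^{-\Lambda}$, where $\Lambda$ is a small multiple of $d$. A batch of $K$ queries costs $K$ in log-volume. If these losses simply added up, the environment would last for only $d$ queries. But each loss is attached to a scale, and it is recovered when the optimizer moves at a coarser scale. There are only $b$ scales, so $m$ batches cost $m+bK$ rather than $mK$. This allows an epoch of $mK\approx d^2/b$ queries. At the end of the epoch, all its slopes can still be chosen close to one new direction. As in the resisting oracle of \citet{ny}, this can be repeated $\min\{d,\eps^{-2}\}$ times.

\begin{proof}
Throughout, $d$ is sufficiently large. Set
\[
m\coloneqq\Bigl\lfloor\frac d{2^{14}\ln d}\Bigr\rfloor,\qquad
\bar n\coloneqq\lceil b\rceil+4,\qquad
K\coloneqq\lceil m/\bar n\rceil,\qquad
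\bar r\coloneqq\Bigl\lfloor\min\Bigl\{\frac1{(15\eps)^2},\frac d{800\ln d}\Bigr\}\Bigr\rfloor,
\]
\[
\rho\coloneqq d^{-4},\qquad L\coloneqq\ln(1/\rho),\qquad\kappa\coloneqq6K\ln d\;.
\]
There will be $\bar r$ epochs, each made of $m$ batches of $K$ queries. Since $mK\ge\max\{m,m^2/\bar n\}$, we have $T\le\bar rmK\le d^3$ for a suitable $c_0$. Adding dummy queries, we assume that $T=\bar rmK$.

Let $\mu$ be Lebesgue measure, normalized so that $\mu(\B)=1$. A random vector $w\in\B$ has \emph{deficit at most $\Lambda$} if $\P(w\in A)\le e^\Lambda\mu(A)$ for all Borel sets $A$. Conditioning on an event $G$ increases this bound by at most $\ln(1/\P(G))$.

\paragraph{Making random values deterministic.}
The first two claims show that a conditional expectation can freeze a few random variables while keeping a random vector spread out. The first adapts the proof of the Brunn--Minkowski inequality by \citet{knothe}. We write $\Ent$ for Shannon entropy in nats.

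\begin{claim}\label{c:knothe}
Let $w$ have deficit at most $\Lambda$, and let $Y$ take finitely many values. There is a measurable function $U$ of $(w,Y)$, uniform on $(0,1)^d$ and independent of $Y$, such that $\E[w\mid U]$ has deficit at most $\Lambda+\Ent(Y)$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{c:knothe}]
Let $D\coloneqq e^\Lambda/\mathrm{vol}(\B)$ and $\pi_y\coloneqq\P(Y=y)>0$. Given $Y=y$, the vector $w$ has a Lebesgue density $\psi_y\le D/\pi_y$. Factor it as $\psi_y(x)=\prod_i\psi_{y,i}(x_i\mid x_{<i})$. Let $U_i$ be the distribution function of $\psi_{Y,i}(\cdot\mid w_{<i})$, evaluated at $w_i$.

Given $Y=y$, the vector $U$ is uniform and $w=F_y(U)$ almost surely, where $F_y$ is the Knothe--Rosenblatt map of successive conditional quantiles. Hence $U$ is independent of $Y$, and $\E[w\mid U]=F(U)$ with $F\coloneqq\sum_y\pi_yF_y$.

The coordinate $F_{y,i}$ depends only on $u_1,\dots,u_i$ and is increasing in $u_i$. Almost everywhere, $\partial_iF_{y,i}=1/\psi_{y,i}(F_{y,i}\mid F_{y,<i})$. By the inequality of arithmetic and geometric means, almost everywhere,
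\[
\prod_i\partial_iF_i\ \ge\ \prod_y\Bigl(\prod_i\partial_iF_{y,i}\Bigr)^{\pi_y}
=\prod_y\psi_y(F_y)^{-\pi_y}\ \ge\ \frac{e^{-\Ent(Y)}}D\;.
\]
For an increasing function $\zeta$ on $(0,1)$ and a Borel function $\varphi\ge0$, we have $\int_0^1\varphi(\zeta)\zeta'\le\int_\R\varphi$. Applying this to $u_d,\dots,u_1$ in turn gives $\int\mathbf 1_A(F(u))\prod_i\partial_iF_i(u)\,du\le\mathrm{vol}(A)$. Therefore $\P(F(U)\in A)\le De^{\Ent(Y)}\mathrm{vol}(A)$.
\end{proof}

\begin{claim}\label{c:freeze}
Let $w$ have deficit at most $\Lambda$, and let $Z_1,\dots,Z_{K+1}$ be bounded real random variables. Suppose that all of them are $\cF$-measurable. After adjoining an independent uniform variable $\xi$, there are a $\sigma$-algebra $\cG\subset\cF\vee\sigma(\xi)$ and a $\cG$-measurable $w'\in\B$ of deficit at most $\Lambda+\kappa$ such that, almost surely,
\[
\E[Z_i\mid\cG]=\E Z_i\ \text{ for all }i,\qquad\|\E[w\mid\cG]-w'\|\le\frac1{8d}\;.
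\]
\end{claim}
\begin{proof}[Proof of Claim~\ref{c:freeze}]
We may center the $Z_i$ and replace them by any basis of their span. If the span is zero, take $\cG=\cF$ and $w'=w$. Otherwise, Auerbach's lemma in $L^1(\cF)$ and the Hahn--Banach theorem provide a basis with $\E|Z_i|=1$, and $\cF$-measurable variables $\chi_i$ with $|\chi_i|\le1$ and $\E[\chi_iZ_j]=\mathbf 1\{i=j\}$. Center the $\chi_i$ as well. The last identity is preserved, and now $|\chi_i|\le2$ and $\E\chi_i=0$.

Let $\lambda\coloneqq1/(16d)$, $\beta\coloneqq\lambda/(2K+2)$ and $Y_i\coloneqq\lfloor Z_i/\beta\rfloor$. Gibbs' inequality gives
\[
\Ent(Y_i)\le\beta\,\E|Y_i|+\ln\sum_{y\in\mathbb Z}e^{-\beta|y|}\le1+\beta+\ln(1+2/\beta)\le\ln(6/\beta)\;.
\]
Thus $Y\coloneqq(Y_i)_i$ has entropy at most $(K+1)\ln(192d(K+1))\le\kappa$. Take $U$ and $F(U)=\E[w\mid U]$ from Claim~\ref{c:knothe}, and let $r_i(u)\coloneqq\E[Z_i\mid U=u]$. Then $\int r_i=0$. Also $|r_i|\le\beta$, because $U$ is independent of $Y$ and $Z_i-\beta Y_i\in[0,\beta)$.

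It remains to cancel these residuals. For $v\in(0,1)^d$, define the random variable
\[
p_v\coloneqq1-\frac{1-\lambda}\lambda\sum_i\chi_ir_i(v)\;.
\]
By the choice of $\beta$, it is nonnegative. Moreover, $\int p_v\,dv=1$ and $\E p_v=1$. Using $\xi$, set $V\coloneqq U$ with probability $1-\lambda$, and otherwise draw $V$ from the density $v\mapsto p_v$. Then $V$ is uniform, and every bounded variable $W$ on the original space satisfies
\[
\E[W\mid V=v]=(1-\lambda)\E[W\mid U=v]+\lambda\E[Wp_v]\;.
\]
For $W=Z_i$, the right-hand side vanishes. For $W=w$, it is within $2\lambda$ of $F(v)$. Take $\cG\coloneqq\sigma(V)$ and $w'\coloneqq F(V)$, which has the same law as $F(U)$.
\end{proof}

\paragraph{Towers.}
Fix a closed convex set $\Gamma\subset\B$ of allowed slopes, and a finite data set $\cD\subset\B\times\R$ containing $(0,0)$. For $k\in\{0,\dots,m\}$, define the tolerances
\[
\tau_j\coloneqq2^{-j}(1+1/m)^k\qquad(j\ge-1)\;.
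\]
A \emph{$k$-tower} for $(\Gamma,\cD)$ has a height $n\le\min\{k,\bar n\}$. It consists of a probability space, $\sigma$-algebras $\cF_0\supset\dots\supset\cF_n$, random affine functions $H_0,\dots,H_n$ with bounded coefficients, and random vectors $w_0,\dots,w_n\in\B$. The pair $(H_j,w_j)$ is $\cF_j$-measurable, and the following hold, with pointwise conditions understood almost surely.
\begin{itemize}
\item[(T1)] $H_j\le\E[H_{j-1}\mid\cF_j]$ on $\B$, for $1\le j\le n$.
\item[(T2)] $\nabla H_j\in\Gamma$ and $H_j(x)\le a+\tau_j$, for all $j$ and all $(x,a)\in\cD$. If $n<\bar n$, then also $H_n(x)\le a$ for all $(x,a)\in\cD$.
\item[(T3)] $\|\nabla H_j-w_j\|\le j/(8d)$, and $w_j$ has deficit at most $(2k+1-n)L+j\kappa$, for all $j$.
\end{itemize}
In words, higher levels respect the data more precisely, while lower levels have more widely spread slopes.

The \emph{mean} of the tower is the affine function $\E H_n$. Its \emph{candidates} are its mean and all the affine functions
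\begin{equation}\label{e:cand}
\E[H_\ell\mid G]-\tau_\ell,\qquad0\le\ell\le n,\quad G\in\cF_\ell,\quad\P(G)\ge\rho^{\,n-\ell+1}\;.
\end{equation}
The \emph{$k$-envelope} $\phi$ of $(\Gamma,\cD)$ is the pointwise supremum of all candidates of all $k$-towers. It is bounded above on $\B$, because $(0,0)\in\cD$ gives $H_j\le\tau_0+1$ there. Finally, let
\[
\cR\coloneqq\{g\in\Gamma:\ip gx\le a\text{ for all }(x,a)\in\cD\}\;.
\]

\begin{claim}\label{c:root}
If $\mu(\cR)\ge3/4$, then $\phi(z)\ge0$ and $\mu\{g\in\cR:\ip gz>\phi(z)\}<\rho$ for every $z\in\B$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{c:root}]
Let $g$ be uniform on a subset of $\cR$ of measure at least $\rho$. Then $H_0=\ip g\cdot$ and $w_0=g$ form a $k$-tower of height $0$, so $\E\ip gz\le\phi(z)$. This proves the second assertion. For the first, use the subset $\{g\in\cR:\ip gz\ge0\}$, which has measure at least $1/4$.
\end{proof}

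The next claim is the core of the argument.

\begin{claim}\label{c:step}
Suppose that $\mu(\cR)\ge3/4$ and $k<m$. Let $z_1,\dots,z_K\in\B$ be arbitrary, and let $\cD'\coloneqq\cD\cup\{(z_i,\phi(z_i)):i\in[K]\}$. Every candidate of a $k$-tower for $(\Gamma,\cD)$ is the mean of a $(k+1)$-tower for $(\Gamma,\cD')$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{c:step}]
Fix a $k$-tower of height $n$. For $z\in\B$ and $0\le i\le j\le n$, we have
\[
\P\bigl(H_j(z)>\phi(z)+\tau_i\bigr)<\rho^{\,n-i+1}\;.
\]
Indeed, this event $G$ belongs to $\cF_j\subset\cF_i$. If its probability were at least $\rho^{n-i+1}$, then by (T1) the candidate $\E[H_i\mid G]-\tau_i$ would exceed $\phi$ at $z$. We also have $H_j(z)\le\tau_0+1\le\phi(z)+\tau_{-1}$. Integrating these tail bounds gives
\begin{equation}\label{e:tail}
\E\bigl(H_j(z)-\phi(z)-\tau_i\bigr)_+\le\sum_{i'=0}^{i}\rho^{\,n-i'+1}\tau_{i'}\le2\rho^{\,n-i+1}\tau_i
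\qquad(-1\le i\le j)\;.
\end{equation}

Write the given candidate as $h=\E[H_\ell\mid G]-s$. Either $s=\tau_\ell$ as in \eqref{e:cand}, or $s=0$, $\ell=n$ and $G$ is the whole space. Discard the levels above $\ell$, condition on $G$, and write $\E'$ for the new expectation. Since $G\in\cF_j$ for all $j\le\ell$, property (T1) is preserved. The deficit of $w_j$ is now at most
\begin{equation}\label{e:deficit}
(2k+1-n)L+j\kappa+(n-\ell+1)L=\bigl(2(k+1)+1-(\ell+1)\bigr)L+j\kappa\;.
\end{equation}
This suffices for (T3) in a $(k+1)$-tower of height at most $\ell+1$.

We next adjust the intercepts so that the new data are respected. For $j\le\ell$, let
\[
v_j\coloneqq\max_{i\in[K]}\bigl(H_j(z_i)-s-\phi(z_i)-\tau_j\bigr)_+,\qquad
V_j\coloneqq\E'[v_0+\dots+v_j\mid\cF_j]\;.
\]
If $s=\tau_\ell$, apply \eqref{e:tail} with $i=j$ for $j<\ell$. For $j=\ell$, apply it with $i=\ell-1$, which is possible because $s+\tau_\ell=\tau_{\ell-1}$. Dividing by $\P(G)$, we get
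\[
\E'v_j\le2K(2\rho)^{\ell-j}\tau_\ell\quad(j<\ell),\qquad\E'v_\ell\le4K\rho\tau_\ell\;.
\]
If $s=0$, then \eqref{e:tail} with $i=j$ gives $\E'v_j\le2K\rho(2\rho)^{\ell-j}\tau_\ell$ for all $j\le\ell$. In both cases,
\[
\E'V_\ell\le12K\rho\tau_\ell\le\tau_\ell/m\;.
\]
Define
\[
H'_j\coloneqq H_j-s-V_j+\E'V_\ell\qquad(j\le\ell)\;.
\]
The gradients are unchanged, and $\E'H'_\ell=h$. Property (T1) holds because $\E'[V_{j-1}\mid\cF_j]=V_j-v_j\le V_j$. Since $V_j\ge v_j\ge0$, we have $H'_j(x)\le a+(1+1/m)\tau_j$ for all $(x,a)\in\cD'$, which is the tolerance of a $(k+1)$-tower. If $\ell=\bar n$, this is the required tower.

If $\ell<\bar n$, we add a top level that respects the data exactly. Under the conditioned measure, apply Claim~\ref{c:freeze} to $\cF_\ell$, $w_\ell$ and the variables $H_\ell(z_1),\dots,H_\ell(z_K),V_\ell$. Adjoin $\xi$ to each of $\cF_0,\dots,\cF_\ell$; this does not affect (T1). Set
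\[
\cF_{\ell+1}\coloneqq\cG,\qquad w_{\ell+1}\coloneqq w',\qquad
H'_{\ell+1}\coloneqq\E'[H'_\ell\mid\cG]=\E'[H_\ell-s\mid\cG]\;,
\]
where the last equality holds because $V_\ell$ has been frozen. The new level has mean $h$ and satisfies (T1). Its gradient lies in $\Gamma$ by convexity, and (T3) follows from \eqref{e:deficit} and Claim~\ref{c:freeze}.

At the new points, $H'_{\ell+1}(z_i)=h(z_i)\le\phi(z_i)$. For $(x,a)\in\cD$, we have $H_\ell(x)-s\le a$: this is the first part of (T2) if $s=\tau_\ell$, and the second part if $s=0$. Hence $H'_{\ell+1}(x)\le a$, and (T2) holds.
\end{proof}

\paragraph{The environment.}
Start with $\cD=\{(0,0)\}$ and $S_0=0\in\R^d$. At the end of epoch $r$, the environment will choose a vector $\theta_r\in\B$ and set $S_r\coloneqq S_{r-1}+\theta_r$, in such a way that $\|S_r\|^2\le3r$. It will also attach an affine function $f_t$ to every query of that epoch. During epoch $r$, the allowed slopes are
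\[
\Gamma_r\coloneqq\{g\in\B:\ip g{S_i}\ge-1/8\text{ for all }i<r\}\;.
\]
At the start of batch $k\in\{0,\dots,m-1\}$ of the epoch, let $\phi$ be the $k$-envelope of $(\Gamma_r,\cD)$. A query $X_t$ of the batch is answered with $J_t\coloneqq[A_t,A_t+\delta]$, where
\[
a_t\coloneqq\phi(X_t),\qquad
A_t\coloneqq\max\bigl(\{a_t\}\cup\{f_s(X_t):s\text{ belongs to an earlier epoch}\}\bigr)\;.
\]
At the end of the batch, its pairs $(X_t,a_t)$ are added to $\cD$. Data are never removed.

We use the standard estimate, for $\theta$ uniform on $\B$,
\begin{equation}\label{e:gauss}
\E e^{\ip v\theta}\le e^{\|v\|^2/(2d)},\qquad\text{and hence}\qquad
\P(\ip v\theta>u)\le e^{-du^2/(2\|v\|^2)}\quad(u>0)\;.
\end{equation}
Each halfspace in the definition of $\Gamma_r$ removes measure at most $e^{-d/(384\bar r)}\le d^{-2}$ from $\cR$. By Claim~\ref{c:root}, each query removes less than $\rho$. By induction, $\mu(\cR)\ge1-2/d\ge3/4$ at all times. So Claims~\ref{c:root} and~\ref{c:step} always apply, and $a_t\ge0$ for all $t$.

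For a time $t$ in epoch $r$, with $\cD$ taken at the end of that epoch, define the set of possible slopes
\[
C_t\coloneqq\{g\in\Gamma_r:a_t+\ip g{x-X_t}\le a+\delta\text{ for all }(x,a)\in\cD\}\;.
\]

\begin{claim}\label{c:large}
We have $\mu\{\theta\in\B:\dist(\theta,C_t)>1/4\}\le2e^{-d/512}$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{c:large}]
In the batch containing $t$, some candidate $h$ satisfies $h(X_t)\ge a_t-\delta/4$. Means are candidates, so Claim~\ref{c:step} can be applied repeatedly. It shows that $h$ is the mean $\E H_n$ of an $m$-tower for the data at the end of the epoch.

Since $\tau_{\bar n}\le e2^{-\bar n}\le\delta/4$, property (T2) gives $H_n(x)\le a+\delta/4$ on these data, whether or not $n=\bar n$. The variable $a_t+\delta/4-H_n(X_t)$ is therefore nonnegative, and its mean is at most $\delta/2$. With probability at least $1/2$ it is at most $\delta$, and in that case $\nabla H_n\in C_t$.

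Let $A$ be the set of points of $\B$ within distance $1/8$ of $C_t$. By (T3), $\P(w_n\in A)\ge1/2$. Since $nK\le\min\{m,\bar n\}K\le2m$, the deficit of $w_n$ is at most
\[
(2m+1)L+n\kappa\le24m\ln d\le d/512\;.
\]
Hence $\mu(A)\ge e^{-d/512}/2$.

We conclude with the concentration argument of \citet{abv}. Let $A'$ be the set of points of $\B$ at distance at least $1/8$ from $A$. It contains the set in the claim. By the parallelogram law, $(A+A')/2\subset\sqrt{1-1/256}\,\B$. The Brunn--Minkowski inequality then gives $\mu(A)\mu(A')\le e^{-d/256}$.
\end{proof}

\paragraph{Closing an epoch.}
Let $r(t)$ be the epoch of time $t$, and let $g_t$ denote the gradient of $f_t$. With $\omega\coloneqq d/(8\bar r)$, define
\[
\Psi_r\coloneqq\sum_{t:\,r(t)\le r}\exp\bigl(-\omega\ip{g_t}{S_r-S_{r(t)}}\bigr)\;.
\]
At the end of epoch $r$, choose $\theta_r=\theta\in\B$ satisfying three conditions.
\begin{itemize}
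\item[(a)] $\|\theta\|\ge0.9$, and $\dist(\theta,C_t)\le1/4$ for every $t$ in the epoch.
\item[(b)] $\ip\theta{S_{r-1}}\le1$.
\item[(c)] $\sum_{t:\,r(t)<r}\exp\bigl(-\omega\ip{g_t}{S_{r-1}+\theta-S_{r(t)}}\bigr)\le(1+1/\bar r)e^{\omega^2/(2d)}\Psi_{r-1}$.
\end{itemize}
To see that this is possible, let $\theta$ be uniform on $\B$. By Claim~\ref{c:large}, condition (a) fails with probability at most $0.9^d+2d^2e^{-d/512}$. By \eqref{e:gauss}, condition (b) fails with probability at most $e^{-d/(6\bar r)}\le d^{-100}$. By \eqref{e:gauss} and Markov's inequality, condition (c) holds with probability at least $1/(\bar r+1)\ge1/d$. So some $\theta$ satisfies all three.

Condition (b) gives $\|S_r\|^2\le3r$, as promised. For each $t$ in the epoch, use (a) to pick $g_t\in C_t$ within distance $1/4$ of $\theta_r$, and set
\[
f_t(x)\coloneqq a_t+\ip{g_t}{x-X_t}\;.
\]
Then $\ip{g_t}{\theta_r}\ge0.9\cdot0.65\ge1/2$.

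\paragraph{The objective.}
Let $f\coloneqq\max_{t\le T}f_t$, which is convex and $1$-Lipschitz. We have $f(X_t)\ge A_t$, because $f_t(X_t)=a_t$. If $r(s)<r(t)$, then $f_s(X_t)\le A_t$ by definition. If $r(s)\ge r(t)$, then $f_s(X_t)\le a_t+\delta$, because $g_s\in C_s$. Therefore $f(X_t)\in J_t$ and $f(X_t)\ge0$ for all $t$.

It remains to find a point where $f$ is small. By (c), $\Psi_r\le(1+1/\bar r)e^{\omega^2/(2d)}\Psi_{r-1}+mK$. Hence
\[
\Psi_{\bar r}\le e\,d^3e^{d/(128\bar r)}\le e^{d/(64\bar r)}=e^{\omega/8}\;,
\]
so $\ip{g_t}{S_{\bar r}-S_{r(t)}}\ge-1/8$ for all $t$. Since $g_t\in\Gamma_{r(t)}$,
\[
\ip{g_t}{S_{\bar r}}=\ip{g_t}{S_{r(t)-1}}+\ip{g_t}{\theta_{r(t)}}+\ip{g_t}{S_{\bar r}-S_{r(t)}}
\ge-\frac18+\frac12-\frac18=\frac14\;.
\]
Moreover, $f_t(0)\le\delta$ because $(0,0)\in\cD$. At the point $y\coloneqq-S_{\bar r}/\sqrt{3\bar r}\in\B$, we conclude that
\[
f(y)\le\delta-\frac1{4\sqrt{3\bar r}}\le\eps-\frac{15}7\eps<-\eps\;.\qedhere
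\]
\end{proof}

The theorem transfers to the oracle model of \citet{gls}. A \emph{weak membership oracle} with tolerance $\delta$ for a convex body makes one of two assertions about a query point: that it is within distance $\delta$ of the body, or that the ball of radius $\delta$ around it is not contained in the body.

\begin{corollary}\label{c:mem}
Consider convex bodies in $\R^{d+1}$ that lie between two known concentric balls of radii $1/2$ and $5$. Suppose that a deterministic algorithm, using a weak membership oracle with tolerance $\delta\le d^{-1/2}$, always minimizes the last coordinate to within $1/(4\sqrt d)$ in both value and distance to the body. Then it makes
\[
\Omega\Bigl(\frac{d^3}{\log(1/\delta)\log^3d}\Bigr)
\]
queries in the worst case.
\end{corollary}
\begin{proof}
Use the environment above with $\eps=d^{-1/2}$, and the body $\{(x,s):x\in\B,\ f(x)\le s\le3\}$. Since $-2\le f\le1+\delta$, it lies between the two balls centered at $(0,2)$.

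Answer ``no'' to a query $(x,s)$ if $x\notin\B$ or $s>3$. Otherwise, obtain an interval $[A,A+\delta]$ at $x$, and answer ``yes'' exactly when $s\ge A+\delta$. These answers are legal. Projecting the first $d$ coordinates of a valid output on $\B$ gives a $(3\eps/4)$-optimal point of $f$, so Theorem~\ref{t:lower} applies.
\end{proof}

\section{Cumulative Regret Analysis}\label{s:regret}

Let $R^\star_T$ be the minimax regret over optimizers, against all objectives and all environments satisfying Assumption~\ref{ass}. The optimizer may know $T$, $c$ and $\alpha$.

\begin{theorem}\label{t:regret}
There are universal constants $c_1,c_2>0$ such that the following holds. Let $d\ge d_0$, $T\ge1$, $b\coloneqq\log_2\max\{d,T^\alpha/c\}$ and $Q\coloneqq d+d^2/b$. Then
\[
R^\star_T\ge\frac{c_1}{\ln^3d}\min\bigl\{T,\ \sqrt{QT},\ Q\sqrt d\bigr\}\;.
\]
If in addition $\log_2(1/c)\ge\max\{5\cL^2,\alpha\log_2T\}$, where $\cL\coloneqq\log_2(16d^2T)$, then
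\[
R^\star_T\le c_2\,\cL^4\min\bigl\{T,\ \sqrt{QT},\ Q\sqrt d\bigr\}\;.
\]
\end{theorem}

\begin{proof}
For the lower bound, set
\[
Q'\coloneqq c_0Q/\ln^3d,\qquad T'\coloneqq\min\{T,\lfloor dQ'\rfloor\},\qquad
\eps\coloneqq\min\bigl\{1/15,\sqrt{Q'/T'}\bigr\}\;.
\]
Then $\eps\ge d^{-1/2}\ge2^{-b}$ and $T'\le Q'\min\{d,\eps^{-2}\}$. Use Theorem~\ref{t:lower} with $\delta=2^{-b}$ for $T'$ rounds, and answer exactly afterwards. Assumption~\ref{ass} holds because $\delta\le cT^{-\alpha}$. The regret is at least $\eps T'=\min\{T'/15,\sqrt{Q'T'}\}$, which gives the bound.

For the upper bound, run Algorithm~\ref{a:main} with $\delta=c$, $\eta=1/(8dT)$ and $n=\min\{d,\lceil T/q\rceil\}$. Then query its output until time $T$. Here $q$ is the bound of Claim~\ref{c:slope}, and $q=O(\cL^3Q)$ because $b\le2\log_2(1/c)$.

If $T\le q$, the trivial bound $R_T\le2T$ suffices. Otherwise, by \eqref{e:first}, the first loop has regret $O(q\sqrt n)$. If $n<d$, the remaining rounds cost at most $T(2/\sqrt n+5\eta)=O(q\sqrt n)$. If $n=d$, then by \eqref{e:second} each of the $O(d\cL)$ iterations of the second loop costs $O(q/\sqrt d+\cL)$, and the remaining rounds cost at most $8\eta T\le1$. In both cases,
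\[
R_T=O(\cL q\sqrt n)=O\bigl(\cL\min\{\sqrt{qT},\,q\sqrt d\}\bigr)\;.
\]
Together with $R_T\le2T$, this completes the proof.
\end{proof}

For Dyadic Search, the part of the regret that does not grow with $T$ is a constant times the range of $f$. By Theorem~\ref{t:regret}, its $d$-dimensional counterpart is $d^{3/2}+d^{5/2}/b$, up to logarithms. The theorem does not determine the dimension dependence of the term $cT^{1-\alpha}$, which dominates at long horizons when $c$ is fixed and $\alpha<1$.

\end{document}
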